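# A PARALLEL-IN-TIME PRECONDITIONER FOR BOUNDARY CONTROL OF WAVE EQUATIONS WITH PARAMETER-INDEPENDENT EIGENVALUE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a parallel-in-time (PinT) preconditioner for the reduced Hessian of wave tracking problems with an arbitrary control operator, including Dirichlet, Neumann, and point controls. We assume observation on the whole domain, time-independent coefficients, uniform leap-frog steps, and no inequality constraints. For $N$ time steps, the inverse of the preconditioner is a sum of $O(\log N)$ diagonally scaled inverses of block-Toeplitz matrices. All eigenvalues of the preconditioned Hessian are proved to lie in $[0.494,136.2]$, whatever the mesh, time step, horizon, coefficients, control region, and regularization parameter. The blocks are dense in the control variables, so the method is efficient when these are much fewer than the state variables. For boundary control on a 2D grid with $n$ nodes, a setup of order $Nn^{3/2}$ allows each problem to be solved with work of order $Nn$, both up to logarithmic factors. Both phases are parallel in time. For dissipative systems with tracking in the energy norm, the same construction gives eigenvalues in $[1/13,28]$.

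**Key words.** boundary control, wave equation, parallel-in-time (PinT), robust preconditioner, block-Toeplitz matrix, Hardy inequality

**AMS subject classifications.** 65F08, 65F10, 65Y05, 49M41

## 1. Introduction

A central aim in PDE-constrained optimization is to find preconditioners whose quality depends on neither the discretization nor the regularization parameter. For evolution equations one also wants to treat all time steps concurrently. For waves, work toward these aims has concentrated on controls distributed over the entire domain, although physical actuators usually sit on the boundary. This paper treats an arbitrary control operator.

After discretization in space, the problem is to minimize

$$
\frac12\int_0^T\big(\|y-y^d\|_M^2+u^{\mathsf T}Ru\big)\,dt \tag{1.1a}
$$

subject to

$$
My''+Ky=f+Bu,\qquad y(0)=y_0,\quad y'(0)=y_1. \tag{1.1b}
$$

Here $M\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), $K\in\mathbb R^{n\times n}$ and $R\in\mathbb R^{m\times m}$ are symmetric positive semidefinite, and $B\in\mathbb R^{n\times m}$. We assume throughout that $\ker B\cap\ker R=\{0\}$, which is necessary for uniqueness. Typically $R$ is a parameter $\gamma$ times a boundary mass matrix. Any other spatial norm is allowed, and so is $R=0$ if $B$ is injective.

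For fully distributed control, Li, Liu, and Xiao [15] introduced an implicit leap-frog scheme with a constraint preconditioner, and Liu and Pearson [17] gave a matching Schur complement preconditioner. The first deteriorates for small $\gamma$, and the bounds for the second depend on the time step. The robust solvers of [14] tie $\gamma$ to the mesh size. The operator preconditioner of [3] is robust in $\gamma$, but contains a coupled space-time solve.

Wu and Liu [21] brought time parallelism to this problem with a unitarily diagonalizable block-circulant preconditioner. Their eigenvalue bounds are not uniform in the time step. Hon, Dong, and Serra-Capizzano [13] then proved uniform bounds for an ideal preconditioner, and clustering for its PinT approximations. Both constructions use the fact that the control operator is the identity, so that the spatial modes decouple. Wu and Liu name independence of all parameters as their goal, and suggest boundary control and other regularization norms as further problems. With boundary control, $BB^{\mathsf T}$ is singular and couples the modes. We know of no earlier fast preconditioner with uniform bounds in this case, whether sequential or parallel.

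Toeplitz structure in control space has been used before. Belishev and Karazeeva [4] reduce the Gram matrix of boundary-controlled waves *at the final time* to a block-Toeplitz matrix and invert it by Levinson's algorithm. Venkat et al. [20] apply Hessians of autonomous systems by FFTs, which makes each iteration cheap but does not reduce the number of iterations. McInerney, Kerrigan, and Constantinides [18] exploit Hessians that are Toeplitz because of a special terminal weight. The Hessian of (1.1) is not uniformly equivalent to any single Toeplitz or circulant matrix (Remark 2.1).

Our approach is to add the inverses of $O(\log N)$ Toeplitz matrices, each describing waves damped at a different rate. The main result, Theorem 3.4, bounds the resulting condition number by $276$ for all $M,K,B,R$, all time steps, and all horizons. Because the scalings act only in time, the proof reduces to scalar inequalities even though the problem does not decouple. The upper bound follows from Hardy's inequality, and the lower bound from an exact weighted identity for the leap-frog operator. The construction was suggested by the theory of operator-weighted Bergman spaces [1], but uses no result from it.

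Section 2 defines the preconditioner and its parallel implementation, and section 3 proves the eigenvalue bounds. Section 4 derives the cost for boundary control, section 5 treats dissipative systems, and section 6 concludes. We write $\preceq$ for the semidefinite order and $\|\cdot\|$ for Euclidean and $\ell^2$ norms. Products of sequences are taken entrywise. The Chebyshev polynomials $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$ satisfy $|U_k|\le k+1$ on $[-1,1]$ and $\sum_{k\ge0}U_k(c)\zeta^k=(1-2c\zeta+\zeta^2)^{-1}$. Operation counts refer to exact arithmetic.

## 2. A PinT preconditioner with several damping rates

By subtracting the uncontrolled discrete state from the target, we may assume $f=y_0=y_1=0$. Let $N\ge2$, $\tau=T/N$, and $D=M+\tau^2K/2$. The scheme of [15, 21] reads

$$
Y_0=0,\qquad DY_1=\tfrac{\tau^2}{2}Bu_0,\qquad D(Y_{k+1}+Y_{k-1})-2MY_k=\tau^2Bu_k\quad(1\le k<N).
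$$

It is convenient to count time backward from $T$. Put $v_a=u_{N-a}$ for $1\le a<N$ and $v_N=u_0/2$. From now on, let $y_b=M^{1/2}Y_{N-b}$ and $d_b=M^{1/2}y^d(T-b\tau)$ for $0\le b<N$. Then

$$
y_{a-1}-2Cy_a+y_{a+1}=Vv_a\quad(1\le a\le N),\qquad y_N=y_{N+1}=0, \tag{2.1}
$$

where $C=M^{1/2}D^{-1}M^{1/2}$ and $V=\tau^2M^{1/2}D^{-1}B$. The matrix $C$ is symmetric with $\|C\|\le1$. The square root $M^{1/2}$ is needed only in the analysis. The solution of (2.1) is $y=\mathcal Gv$, with

$$
(\mathcal Gv)_b=\sum_{a>b}U_{a-b-1}(C)Vv_a .
$$

Up to a constant, the trapezoidal rule turns (1.1a) into

$$
\mathcal L(v)=\frac\tau2\Big(\|\mathcal Gv-d\|_W^2+v^{\mathsf T}(\widehat W\otimes R)v\Big),
$$

where $W=\operatorname{diag}(\frac12,1,\dots,1)\otimes I_n$ and $\widehat W=\operatorname{diag}(1,\dots,1,2)$. The minimizer $v_*$ solves

$$
\mathcal Hv_*=\mathcal G^{\mathsf T}Wd,\qquad \mathcal H=\widehat W\otimes R+\mathcal G^{\mathsf T}W\mathcal G. \tag{2.2}
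$$

For $M=B=I$ and $R=\gamma I$, this is the optimality system of [21] reduced to the control.

For $|\zeta|<1$, introduce the shifted spatial matrix and the transfer function

$$
A(\zeta)=(1+\zeta^2)D-2\zeta M,\qquad G(\zeta)=(I-2\zeta C+\zeta^2I)^{-1}V=\tau^2M^{1/2}A(\zeta)^{-1}B .
$$

Write $|v|_R^2=\sum_av_a^{\mathsf T}Rv_a$. For $0\le\rho<1$, define an SPD block-Toeplitz matrix $\mathcal T(\rho)$ of order $mN$ by

$$
v^{\mathsf T}\mathcal T(\rho)v=|v|_R^2+\frac1{2\pi}\int_{-\pi}^{\pi}\Big\|G(\rho e^{\mathrm i\xi})\sum_{a=1}^Nv_ae^{-\mathrm ia\xi}\Big\|^2d\xi . \tag{2.3}
$$

Let $J=16+\lceil2\log_2(N+5)\rceil$ and $\eta=\frac12\ln2$. For $0\le j\le J$, set

$$
s_j=32\cdot2^{-j/2},\qquad \rho_j=e^{-s_j/2},\qquad w_j=\frac\eta6\,s_je^{-s_j}(1-e^{-s_j})^3,\qquad \mathcal T_j=\mathcal T(\rho_j).
$$

The preconditioner $\mathcal P$ is defined by

$$
\mathcal P^{-1}=\sum_{j=0}^Jw_j\Lambda_j\mathcal T_j^{-1}\Lambda_j,\qquad
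\Lambda_j=\operatorname{diag}\big((a+2)(a+3)\rho_j^{a-1}\big)_{a=1}^N\otimes I_m . \tag{2.4}
$$

*Remark* 2.1. One Toeplitz matrix cannot suffice. The identity $U_k^2+U_{k-1}^2-2cU_kU_{k-1}=1$ gives $U_k^2+U_{k-1}^2\ge\frac12$, and hence $\mathcal H_{NN}\succeq\frac N4V^{\mathsf T}V$. On the other hand, $\mathcal H_{11}=R+\frac12V^{\mathsf T}V$. If $R\preceq\frac12V^{\mathsf T}V$, every SPD preconditioner for $\mathcal H$ with equal diagonal blocks therefore leaves a condition number of at least $N/4$.

### 2.1. PinT implementation with FFTs

Both $\mathcal H$ and $\mathcal P$ are determined by $R$ and the symmetric $m\times m$ matrices $r_k=V^{\mathsf T}U_k(C)V$. The next lemma is a discrete form of the Blagoveshchenskii identity used in the boundary control method; see [4].

**LEMMA 2.1.** *With $k$ increasing in steps of two,*

$$
(\mathcal G^{\mathsf T}W\mathcal G)_{ab}=\frac12\sum_{k=|a-b|}^{a+b-2}(a+b-1-k)r_k,\qquad
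\mathcal T(\rho)_{ab}=\delta_{ab}R+\frac1{1-\rho^2}\sum_{k=|a-b|}^{\infty}\rho^kr_k . \tag{2.5}
$$

*Proof.* Let $l=a-b\ge0$. The first block is $\sum_{i=0}^{b-1}V^{\mathsf T}U_i(C)U_{i+l}(C)V$, with its last term halved. The second is $\delta_{ab}R+\sum_{i\ge0}\rho^{2i+l}V^{\mathsf T}U_i(C)U_{i+l}(C)V$. Insert $U_iU_{i+l}=\sum_{t=0}^iU_{l+2t}$ and interchange the sums. ∎

Let $\sigma_k$ and $\sigma'_k$ be the sums of $r_i$ and $(i+1)r_i$, respectively, over $0\le i<k$ with $i\equiv k\pmod2$. The first block in (2.5) equals

$$
\tfrac12(a+b)(\sigma_{a+b}-\sigma_{|a-b|})-\tfrac12(\sigma'_{a+b}-\sigma'_{|a-b|}).
$$

Thus $\mathcal H$ is composed of a fixed number of block-Toeplitz, block-Hankel, and block-diagonal matrices. FFTs apply it in $O(m^2N+mN\log N)$ operations.

For the inverses we use the Gohberg–Heinig formula [11]; see also [4, Theorem 1]. Let $\mathcal T$ be SPD and block Toeplitz with symmetric blocks, and let $X=(X_1;\dots;X_N)$ be the first block column of $\mathcal T^{-1}$. Then

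$$
\mathcal T^{-1}=\mathcal X(I\otimes X_1^{-1})\mathcal X^{\mathsf T}-\mathcal X'(I\otimes X_1^{-1})\mathcal X'^{\mathsf T}, \tag{2.6}
$$

where $\mathcal X$ and $\mathcal X'$ are block lower triangular Toeplitz with first columns $X$ and $(0;X_N;\dots;X_2)$. Once these columns are known, $\mathcal P^{-1}v$ is computed as follows:

$$
\begin{aligned}
&\text{Step (a)}&&x_j=\Lambda_jv,&&0\le j\le J,\\
&\text{Step (b)}&&x_j\leftarrow\mathcal T_j^{-1}x_j\ \text{ by (2.6) and FFTs},&&0\le j\le J,\\
&\text{Step (c)}&&\mathcal P^{-1}v=\textstyle\sum_jw_j\Lambda_jx_j .
\end{aligned}
$$

This takes $O(m^2N\log N+mN\log^2N)$ operations and no PDE solve.

We measure parallelism in time by *rounds*. A round is a batch of mutually independent spatial solves, spatial matrix operations, FFTs, or partial-sum computations. Applying $\mathcal H$ or $\mathcal P^{-1}$ takes $O(1)$ rounds.

### 2.2. Estimation of the setup cost and error

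We obtain the $r_k$ by $\alpha$-circulant diagonalization [2, 16]. The columns $X$ are then found by continuation in $\rho$, in the spirit of homotopy methods for structured matrices [19]. Below, $\widetilde O$ suppresses powers of $\log(nN/\varepsilon)$, and products with $M,B,B^{\mathsf T}$ are counted with the spatial solves they accompany.

**THEOREM 2.2.** *Let $0<\varepsilon<1$ and $\varepsilon'=\varepsilon/1000$. There are $Q=O(N\log(N/\varepsilon))$ shifts $\zeta_l$ with the following properties.*

(1) *With $m$ solves for each $A(\zeta_l)$, $O(mQ)$ solves with $D$, and $\widetilde O(m^3N)$ further operations, all in $O(\log^2N)$ rounds, one obtains symmetric matrices $\widetilde{\mathcal H}$ and $\widetilde{\mathcal P}^{-1}$ that can be applied as in section* 2.1 *and satisfy*

$$
(1-\varepsilon')\mathcal H\preceq\widetilde{\mathcal H}\preceq(1+\varepsilon')\mathcal H,\qquad
0.999\,\mathcal P^{-1}\preceq\widetilde{\mathcal P}^{-1}\preceq1.001\,\mathcal P^{-1}.
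$$

(2) *For any $d$, FFTs and one solve for each $A(\zeta_l)$ give $\mathcal G^{\mathsf T}Wd$ with error at most $\varepsilon'\|d\|_W$ in the $\mathcal H^{-1}$-norm.*

*Proof.* Every step below commutes with a change of basis in $\mathbb R^m$, so we may assume $R+V^{\mathsf T}V=I$. Then $\|V\|\le1$, and (2.1) and (2.3) give

$$
\mathcal H\succeq\tfrac1{32}I,\qquad \tfrac1{16}I\preceq\mathcal T_j\preceq(1-\rho_J)^{-4}I,\qquad (1-\rho_J)^{-1}=O(N). \tag{2.7}
$$

Take $Q\ge2N$, $\zeta_l=\rho_Je^{2\pi\mathrm il/Q}$, and $\alpha=\rho_J^Q\le\frac12$. Fourier inversion of the values $G(\zeta_l)$, followed by division by $\rho_J^k$, returns

$$
\sum_{i\ge0}\alpha^iU_{k+iQ}(C)V,\qquad 0\le k<Q.
$$

This differs from $U_k(C)V$ by at most $6Q\alpha$. Applying the same transform to $V^{\mathsf T}G(\zeta_l)=\tau^4B^{\mathsf T}D^{-1}MA(\zeta_l)^{-1}B$ therefore gives symmetric approximations of the $r_k$ with that accuracy.

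Use these in (2.5), truncating the infinite sum at $k<Q$. The resulting $\widetilde{\mathcal H}$ and $\widetilde{\mathcal T}_j$ have errors at most $N^{O(1)}Q\alpha$. The same bound holds for the $\alpha$-circulant approximation of $\mathcal G$ defined by these samples, whose wrapped-around blocks are $O(Q\alpha)$. Its transpose is applied by FFTs and one solve for each $A(\zeta_l)=A(\zeta_l)^{\mathsf T}$. By (2.7), a suitable $Q=O(N\log(N/\varepsilon))$ proves (2) and the claim for $\widetilde{\mathcal H}$, and makes the relative error of each $\widetilde{\mathcal T}_j$ at most $10^{-4}$.

It remains to invert the $\widetilde{\mathcal T}_j$. Put $\rho_{-1}=0$, so that $\mathcal T_{-1}=I\otimes(R+V^{\mathsf T}V)$. For $j\ge0$ we have $1-\rho_j\ge2^{-1/2}(1-\rho_{j-1})$, and therefore

$$
2^{-1/2}\le\frac{|1-\rho_j\zeta|}{|1-\rho_{j-1}\zeta|}\le2-2^{-1/2}\qquad(|\zeta|=1).
$$

Since $1-2\zeta\cos\theta+\zeta^2=(1-\zeta e^{\mathrm i\theta})(1-\zeta e^{-\mathrm i\theta})$, diagonalizing $C$ in (2.3) gives

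$$
\tfrac13\mathcal T_{j-1}\preceq\mathcal T_j\preceq4\mathcal T_{j-1}.
$$

Suppose a symmetric $\mathcal Y_{j-1}$ approximates $\mathcal T_{j-1}^{-1}$ with relative error $10^{-3}$, starting from $\mathcal Y_{-1}=\mathcal T_{-1}^{-1}$. The eigenvalues of $\mathcal Y_{j-1}\widetilde{\mathcal T}_j$ then lie in $[0.3,4.1]$. Hence the iteration

$$
X\leftarrow X+\tfrac15\mathcal Y_{j-1}\big((I;0;\dots;0)-\widetilde{\mathcal T}_jX\big)
$$

contracts by the factor $0.94$ in the $\widetilde{\mathcal T}_j$-norm. Start it from zero, and define $\mathcal Y_j$ by inserting the final iterate in (2.6), with $X_1$ symmetrized.

By (2.7), the right side of (2.6) has Lipschitz constant $N^{O(1)}$ in a ball of radius $N^{-O(1)}$ about the exact column. Thus $O(\log N)$ iterations make the relative error of $\mathcal Y_j$ with respect to $\mathcal T_j^{-1}$ at most $10^{-3}$, which closes the induction. In total there are $O(\log^2N)$ iterations, each taking $O(1)$ rounds and $O(m^3N+m^2N\log N)$ operations. ∎

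## 3. Eigenvalue analysis of the preconditioned Hessian

We use the standard variational description of an additive preconditioner (cf. [22]), which follows here by Lagrange multipliers:

$$
v^{\mathsf T}\mathcal Pv=\min\Big\{\sum_jw_jx_j^{\mathsf T}\mathcal T_jx_j:\ \sum_jw_j\Lambda_jx_j=v\Big\}. \tag{3.1}
$$

Fix $c=\cos\theta\in[-1,1]$ and put $(Lp)_b=p_{b+1}-2cp_b+p_{b-1}$. For a real sequence $f$ supported in $\{1,\dots,N\}$, let $y_b=\sum_{a>b}U_{a-b-1}(c)f_a$ and define

$$
E(f)=\sum_{b=0}^{N-1}y_b^2,\qquad
E_\rho(f)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\sum_af_ae^{\mathrm ia\xi}|^2}{|1-2c\rho e^{\mathrm i\xi}+\rho^2e^{2\mathrm i\xi}|^2}\,d\xi .
$$

Expand the vectors $Vv_a$ in an orthonormal eigenbasis of $C$. Then $\|\mathcal Gv\|^2$ is the sum of $E(f)$ over the coefficient sequences $f$, each taken with its own eigenvalue $c$. Likewise, $v^{\mathsf T}\mathcal T(\rho)v-|v|_R^2$ is the sum of $E_\rho(f)$. This expansion commutes with scalings in time. Consequently, scalar inequalities that are uniform in $c$ apply to every $V$.

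Summation by parts gives

$$
\langle f,p\rangle=\sum_{b=0}^{N-1}y_b(Lp)_b\qquad\text{whenever }p_a=0\text{ for }a\le0. \tag{3.2}
$$

We need three lemmas. The first describes the weights by a familiar exponential-sum argument [5]. Let $\delta=10^{-5}$. For $a\ge1$ and integers $|k|\le2$, put

$$
F_k(a)=\frac16\int_0^\infty e^{-sa}(1-e^{-s})^{3+k}ds=\frac{(3+k)!}{6\,a(a+1)\cdots(a+3+k)},\qquad
\widetilde F_k(a)=\sum_{j=0}^Jw_j\rho_j^{2a-2}(1-\rho_j^2)^k .
$$

**LEMMA 3.1.** *We have $\widetilde F_k(a)\le(1+\delta)F_k(a)$. If $k\ge0$ and $a\le N$, then also $\widetilde F_k(a)\ge(1-\delta)F_k(a)$.*

*Proof.* Let $q=4+k$. Because

$$
(1-e^{-s})^{q-1}=s^{q-1}\int_{[0,1]^{q-1}}e^{-s(t_1+\dots+t_{q-1})}dt,
$$

it suffices to compare

$$
\frac{\eta}{\Gamma(q)}\sum_{j=0}^J(s_jx)^qe^{-s_jx}
$$

with $1$. We need $x\ge1$ for the upper bound and $1\le x\le N+5$ for the lower bound.

If $j$ runs over all of $\mathbb Z$, Poisson summation bounds the deviation from $1$ by $2\sum_{l\ge1}|\Gamma(q+2\pi\mathrm il/\eta)|/\Gamma(q)$. Rotating the path in Euler's integral by $\pi/3$ gives $|\Gamma(q+\mathrm it)|\le2^qe^{-\pi|t|/3}\Gamma(q)$. The deviation is therefore less than $10^{-6}$. All terms are positive, so the upper bound follows.

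For the lower bound we have $4\le q\le6$. The terms with $j<0$ have $s_jx>45$ and contribute less than $10^{-9}$. Since $s_Jx\le\frac18$, those with $j>J$ contribute at most $\frac\eta6\,8^{-4}\sum_{i\ge1}4^{-i}<5\cdot10^{-6}$. ∎

**LEMMA 3.2.** *Let $p_a=0$ for $a\le0$, and let $g=Lp\in\ell^2$. There are nonnegative sequences $g',g''$ with $\|g'\|\le2\|g\|$ and $\|g''\|\le\frac83\|g\|$ such that, for every real sequence $\phi$ and every $b\ge0$,*

$$
|(L(\phi p))_b|\le|\phi_{b-1}||g_b|+(b+1)|\phi_{b+1}-\phi_{b-1}|\,g'_b+\binom{b+2}2|\phi_{b+1}-2\phi_b+\phi_{b-1}|\,g''_b .
$$

*Proof.* Direct expansion gives

$$
(L(\phi p))_b=\phi_{b-1}g_b+(\phi_{b+1}-\phi_{b-1})(p_{b+1}-cp_b)+c(\phi_{b+1}-2\phi_b+\phi_{b-1})p_b .
$$

Moreover, $p_b=\sum_{0\le i<b}U_{b-1-i}(c)g_i$ and $p_{b+1}-cp_b=\sum_{i=0}^b\cos((b-i)\theta)g_i$. We may thus take the Cesàro means

$$
g'_b=\frac1{b+1}\sum_{i=0}^b|g_i|,\qquad g''_b=\binom{b+2}2^{-1}\sum_{i=0}^b(b-i+1)|g_i| .
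$$

Their norm bounds are Hardy's [12]. Indeed, the matrix with entries $\binom bit^i(1-t)^{b-i}$ has row sums $1$ and column sums $1/t$, so its norm is at most $t^{-1/2}$. Integrating it over $(0,1)$ against $1$ and against $2(1-t)$ produces the two means and the constants $2$ and $\frac83$. ∎

The third lemma is the key identity. Set

$$
\nu_a=a(a+1),\qquad \mu_a=(a+2)(a+3),
$$

so that $\nu_a\mu_aF_0(a)=1$ for $a\ge1$.

**LEMMA 3.3.** *Every finitely supported real sequence $\psi$ on $\mathbb Z$ satisfies*

$$
\sum_b\nu_{b-1}\nu_{b+1}(L\psi)_b^2=\|L(\nu\psi)\|^2+8(1-c^2)\sum_b\nu_b\psi_b^2 .
$$

*Proof.* The numbers $\omega_b=\nu_{b-1}\nu_{b+1}$ satisfy

$$
\omega_b=\nu_b^2-2\nu_b,\qquad \omega_b+\omega_{b+1}=2\nu_b\nu_{b+1},\qquad \omega_{b-1}+\omega_{b+1}=2\nu_b^2+8\nu_b .
$$

In both the left side and $\|L(\nu\psi)\|^2$, the coefficient of $\psi_{b-1}\psi_{b+1}$ is $2\omega_b$, and that of $\psi_b\psi_{b+1}$ is $-8c\nu_b\nu_{b+1}$. The coefficients of $\psi_b^2$ are $\omega_{b-1}+\omega_{b+1}+4c^2\omega_b$ and $(2+4c^2)\nu_b^2$, respectively. Their difference is $8(1-c^2)\nu_b$. ∎

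### 3.1. Step I: Bound the largest eigenvalue

Let $f^0,\dots,f^J$ be supported in $\{1,\dots,N\}$, and put $f_a=\mu_a\sum_jw_j\rho_j^{a-1}f^j_a$. Choose $p$ with $p_a=0$ for $a\le0$ and $(Lp)_b=g_b:=y_b$ for $b\ge0$. By (3.2),

$$
E(f)=\|g\|^2=\langle f,p\rangle=\sum_jw_j\langle f^j,p^j\rangle,\qquad p^j_a:=\rho_j^{a-1}\mu_ap_a .
$$

The sequence $p$ grows at most linearly, so $p^j\in\ell^2$. Also,

$$
p^j_{b+1}-2c\rho_jp^j_b+\rho_j^2p^j_{b-1}=\rho_j^b(L(\mu p))_b .
$$

Parseval's identity and the Cauchy–Schwarz inequality, first in $\xi$ and then in $j$, yield

$$
E(f)^2\le\Big(\sum_jw_jE_{\rho_j}(f^j)\Big)\sum_{b\ge0}\widetilde F_0(b+1)\,(L(\mu p))_b^2 . \tag{3.3}
$$

Now $\mu_{b-1}=(b+1)(b+2)$, $\mu_{b+1}-\mu_{b-1}=4b+10$, and the second difference of $\mu$ is $2$. Since $F_0(b+1)^{-1/2}\ge(b+1)(b+4)$, Lemma 3.2 gives

$$
F_0(b+1)^{1/2}|(L(\mu p))_b|\le|g_b|+4g'_b+g''_b .
$$

The right side has $\ell^2$ norm at most $(1+8+\frac83)\|g\|=\frac{35}3\|g\|$. By (3.3) and Lemma 3.1,

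$$
E(f)\le(1+\delta)\Big(\frac{35}3\Big)^2\sum_jw_jE_{\rho_j}(f^j). \tag{3.4}
$$

For the regularization term, let $v=\sum_jw_j\Lambda_jx_j$. Since $\mu_a^2F_0(a)=\mu_a/\nu_a\le6$, the Cauchy–Schwarz inequality gives

$$
|v|_R^2\le6(1+\delta)\sum_jw_j|x_j|_R^2 . \tag{3.5}
$$

We have $v^{\mathsf T}\mathcal Hv\le2|v|_R^2+\|\mathcal Gv\|^2$. Sum (3.4) over the eigenbasis of $C$, use (3.5), and minimize as in (3.1). This proves

$$
\mathcal H\preceq(1+\delta)(35/3)^2\,\mathcal P\preceq136.2\,\mathcal P . \tag{3.6}
$$

### 3.2. Step II: Bound the smallest eigenvalue

Here we must exhibit a good decomposition in (3.1). Given $f$, put $f^j_a=\rho_j^{a-1}\nu_af_a$. We claim that

$$
\sum_jw_jE_{\rho_j}(f^j)\le(1+\delta)E(f). \tag{3.7}
$$

Let $z_b=\sum_{a<b}U_{b-a-1}(c)\nu_af_a$. Then $z_b=0$ for $b\le1$, $Lz=\nu f$ on $\mathbb Z$, and

$$
\frac{\sum_a\nu_af_a\zeta^{a-1}}{1-2c\zeta+\zeta^2}=\sum_{b\ge2}z_b\zeta^{b-2}\qquad(|\zeta|<1).
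$$

By Parseval's identity and Lemma 3.1,

$$
\sum_jw_jE_{\rho_j}(f^j)=\sum_{b\ge2}\widetilde F_0(b-1)z_b^2\le(1+\delta)\sum_{b\ge2}\frac{z_b^2}{\omega_b},\qquad \omega_b=\nu_{b-1}\nu_{b+1}.
$$

Let $S$ be the part of the last sum with $2\le b\le k$. Set $\psi_b=0$ for $b\le0$ and for $b\ge k$, and determine $\psi_{k-1},\dots,\psi_1$ from

$$
(L\psi)_b=z_b/\omega_b,\qquad 2\le b\le k.
$$

Because $\omega_0=\omega_1=0$, we have $\sum_b\omega_b(L\psi)_b^2=S$. Lemma 3.3 therefore gives $\|L(\nu\psi)\|^2\le S$. Using (3.2), we obtain

$$
S=\langle z,L\psi\rangle=\langle f,\nu\psi\rangle\le E(f)^{1/2}\|L(\nu\psi)\|\le E(f)^{1/2}S^{1/2}.
$$

Thus $S\le E(f)$, and letting $k\to\infty$ proves (3.7).

The pieces $f^j$ reassemble to $(1+e)f$ rather than $f$, where

$$
e_a=\widetilde F_0(a)/F_0(a)-1 .
$$

We next show that multiplication by $e$ is small in the norm $E^{1/2}$. For $1\le a\le N$ and $k=0,1,2$, write $\widetilde F_k(a)=(1+\epsilon_k)F_k(a)$, so that $|\epsilon_k|\le\delta$. Both $F$ and $\widetilde F$ satisfy

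$$
F_0(a+1)=F_0(a)-F_1(a),\qquad F_0(a+2)=F_0(a)-2F_1(a)+F_2(a).
$$

Inserting the values of $F_k$ gives

$$
e_{a+1}-e_a=\frac{4(\epsilon_0-\epsilon_1)}a,\qquad
e_{a+2}-2e_{a+1}+e_a=\frac{12\epsilon_0-32\epsilon_1+20\epsilon_2}{a(a+1)} . \tag{3.8}
$$

Put $e_a=e_1$ for $a\le0$. For $0\le b<N$, it follows that

$$
|e_{b-1}|\le\delta,\qquad (b+1)|e_{b+1}-e_{b-1}|\le36\delta,\qquad \binom{b+2}2|e_{b+1}-2e_b+e_{b-1}|\le192\delta .
$$

Choose $p$ as in Step I, but for the sequence $ef$, so that $\|Lp\|^2=E(ef)=\langle f,ep\rangle$. Since $1+36\cdot2+192\cdot\frac83=585$, identity (3.2) and Lemma 3.2 give

$$
E(ef)^{1/2}\le585\,\delta\,E(f)^{1/2}. \tag{3.9}
$$

Now let $v$ be arbitrary, and set

$$
v'_a=v_a/(1+e_a),\qquad x_{j,a}=\rho_j^{a-1}\nu_av'_a .
$$

Then $\sum_jw_j\Lambda_jx_j=v$. Since $\nu_a^2F_0(a)\le1$, we have $\sum_jw_j|x_j|_R^2\le(1-\delta)^{-1}|v|_R^2$. By (3.9), $\|\mathcal Gv'\|\le(1-585\delta)^{-1}\|\mathcal Gv\|$. Applying (3.7) to the coefficient sequences of $Vv'$, we conclude from (3.1) that

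$$
v^{\mathsf T}\mathcal Pv\le\frac{1+\delta}{(1-585\delta)^2}\big(|v|_R^2+\|\mathcal Gv\|^2\big)\le2.024\,v^{\mathsf T}\mathcal Hv .
$$

Together with (3.6), this proves our main result.

**THEOREM 3.4.** *Let $M$ be SPD, let $K$ and $R$ be symmetric positive semidefinite, and let $B$ satisfy $\ker B\cap\ker R=\{0\}$. For every $\tau>0$ and $N\ge2$, the matrices in* (2.2) *and* (2.4) *satisfy*

$$
0.494\,\mathcal P\preceq\mathcal H\preceq136.2\,\mathcal P .
$$

*In particular, $\lambda_{\max}(\mathcal P^{-1}\mathcal H)/\lambda_{\min}(\mathcal P^{-1}\mathcal H)<276$.*

The proof used only that $C$ is symmetric with $\|C\|\le1$. The bounds therefore also hold for the explicit leap-frog scheme under its stability condition $\tau^2K\preceq4M$, with $C=I-\frac{\tau^2}2M^{-1/2}KM^{-1/2}$ and $V=\tau^2M^{-1/2}B$.

## 4. Application to boundary control

Since the matrices are SPD, the eigenvalue bounds control the convergence of the preconditioned conjugate gradient (PCG) method for every target, smooth or not.

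**THEOREM 4.1.** *Under the assumptions of Theorem* 3.4*, carry out the setup of Theorem* 2.2*. For every target $d$, at most $\lceil9\ln(8/\varepsilon)\rceil$ PCG iterations produce a control $v$ with*

$$
\mathcal L(v)-\mathcal L(v_*)\le\varepsilon^2\mathcal L(0).
$$

*This takes one batch of $Q=O(N\log(N/\varepsilon))$ independent shifted spatial solves and $\widetilde O((n+m^2)N)$ further operations, in $O(\log(2/\varepsilon))$ rounds.*

*Proof.* The assertion is equivalent to $\|v-v_*\|_{\mathcal H}\le\varepsilon\|d\|_W$. We have $\|v_*\|_{\mathcal H}\le\|d\|_W$. By Theorem 2.2, the solution $\widetilde v$ of the computed system therefore satisfies

$$
\|\widetilde v-v_*\|_{\mathcal H}\le\frac{2\varepsilon'}{1-\varepsilon'}\|d\|_W .
$$

The ratio of the extreme eigenvalues of $\widetilde{\mathcal P}^{-1}\widetilde{\mathcal H}$ is less than $280$. Starting from zero, $k$ PCG iterations give

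$$
\|v-\widetilde v\|_{\widetilde{\mathcal H}}\le2e^{-2k/\sqrt{280}}\|\widetilde v\|_{\widetilde{\mathcal H}}.
$$

For the stated $k$ the factor is at most $\varepsilon/4$, and the triangle inequality proves the error bound. The cost follows from section 2. ∎

For Neumann control, $B$ consists of columns of the boundary mass matrix. For Dirichlet control with finite differences or lumped mass, the state consists of the interior values, and $-B$ is the stiffness block coupling them to the controlled boundary nodes. On regular grids, both choices give a sparse $B$, with $m=O(n^{1/2})$ in 2D and $m=O(n^{2/3})$ in 3D. No geometric control condition is required.

The shifted matrices can be factorized in any elimination order. Indeed, $x^*A(\zeta)x=0$ with $x\ne0$ would imply $\zeta+\zeta^{-1}\in(0,2]$ and hence $|\zeta|=1$. On regular grids, nested dissection [8, 10] costs $O(n^{3/2})$ per factorization and $O(n\log n)$ per solve in 2D. In 3D the costs are $O(n^2)$ and $O(n^{4/3})$. Theorems 2.2 and 4.1 then give Table 1.

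TABLE 1. *Operation counts for boundary control on regular grids, up to logarithmic factors.*

| Method | 2D setup | 2D, each target | 3D setup | 3D, each target |
|---|---|---|---|---|
| PCG with (2.4) | $Nn^{3/2}$ | $Nn$ | $Nn^2$ | $Nn^{4/3}$ |
| Cholesky factorization of $\mathcal H$ | $N^3n^{3/2}$ | $N^2n$ | $N^3n^2$ | $N^2n^{4/3}$ |
| Forward wave solve by diagonalization and nested dissection | $Nn^{3/2}$ | $Nn$ | $Nn^2$ | $Nn^{4/3}$ |

With direct spatial solvers, optimal boundary control thus has the same complexity as one PinT simulation of the wave equation, up to logarithmic factors and uniformly in the regularization.

## 5. Application to dissipative systems

Damping and absorbing boundaries add a term $Zy'$ to (1.1b), with $Z+Z^{\mathsf T}\succeq0$. The modal reduction of section 3 is then unavailable. In the energy variables $(K^{1/2}y,M^{1/2}y')$, however, the implicit midpoint rule is a contraction. We therefore consider any recursion

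$$
y_{a-1}=\Psi y_a+Vv_a\quad(1\le a\le N),\qquad y_N=0,\qquad \|\Psi\|\le1, \tag{5.1}
$$

where $\Psi$ is real and need not be normal. Write $(y_0;\dots;y_{N-1})=\mathcal Gv$. Tracking the full state with equal weights gives the Hessian $\mathcal H=I\otimes R+\mathcal G^{\mathsf T}\mathcal G$.

**THEOREM 5.1.** *For* (5.1)*, let $R$ be symmetric positive semidefinite with $\ker R\cap\ker V=\{0\}$. Define $\mathcal P$ by* (2.3)–(2.4) *with $G(\zeta)=(I-\zeta\Psi)^{-1}V$. Then*

$$
\tfrac1{13}\mathcal P\preceq\mathcal H\preceq28\,\mathcal P .
$$

*Proof.* Sequences are now vector valued, and $f$ stands for $Vv$. Put $(L_\rho p)_b=p_{b+1}-\rho\Psi^{\mathsf T}p_b$ and $L=L_1$. Identity (3.2) remains valid with inner products, and we set $E(f)=\sum_{b=0}^{N-1}\|y_b\|^2$. For $\rho<1$, the operator $L_\rho$ is invertible on $\ell^2(\mathbb Z)$ with $\|L_\rho^{-1}\|\le(1-\rho)^{-1}$. The integral term in (2.3) equals $E_\rho(f):=\|L_\rho^{-\mathsf T}f\|^2$. Finally, if $p_a=0$ for $a\le0$ and $Lp=g$, then

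$$
\|p_{b+1}\|\le\sum_{i=0}^b\|g_i\|=:(b+1)g'_b,\qquad \|g'\|\le2\|g\|. \tag{5.2}
$$

*Upper bound.* With $p$ and $p^j$ as in Step I, we have $(L_{\rho_j}p^j)_b=\rho_j^b(L(\mu p))_b$. Hence (3.3) holds. Since $(L(\mu p))_b=\mu_bg_b+2(b+3)p_{b+1}$, estimate (5.2) gives

$$
F_0(b+1)^{1/2}\|(L(\mu p))_b\|\le\sqrt{3/2}\,\|g_b\|+2g'_b .
$$

So (3.4) holds with the constant $(1+\delta)(\sqrt{3/2}+4)^2<28$. Together with (3.5), this proves $\mathcal H\preceq28\mathcal P$.

*Lower bound.* Let $f^j_a=\rho_j^{a-1}\nu_af_a$, and put

$$
g^j=L_{\rho_j}^{-\mathsf T}f^j,\qquad \psi^j=L_{\rho_j}^{-1}g^j,\qquad S=\sum_jw_j\|g^j\|^2=\sum_jw_jE_{\rho_j}(f^j).
$$

Then $(1-\rho_j^2)\|\psi^j\|\le2\|g^j\|$. Define $p_a=\nu_a\sum_jw_j\rho_j^{a-1}\psi^j_a$ for $a\ge0$ and $p_a=0$ for $a<0$. We have $p_0=0$ and $S=\langle f,p\rangle$. For $b\ge0$,

$$
(Lp)_b=\nu_{b+1}\sum_jw_j\rho_j^bg^j_b+(b+1)\sum_jw_j\rho_j^{b-1}\Big(\frac{2\rho_j^2}{1-\rho_j^2}-b\Big)(1-\rho_j^2)\Psi^{\mathsf T}\psi^j_b .
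$$

Apply the Cauchy–Schwarz inequality in $j$ to each sum. By Lemma 3.1, the two weighted sums of squared coefficients are at most

$$
\nu_{b+1}^2\widetilde F_0(b+1)\le1+\delta,\qquad
(b+1)^2\big(4\widetilde F_{-2}(b+2)+b^2\widetilde F_0(b)\big)\le\tfrac53(1+\delta),
$$

where the term containing $b^2$ is absent for $b=0$. Therefore

$$
\|Lp\|^2\le(1+\delta)\big(1+2\sqrt{5/3}\big)^2S\le12.84\,S,
$$

and (3.2) gives $S\le12.84\,E(f)$. This replaces (3.7).

Next, for $p$ and $g$ as in (5.2), we have $(L(ep))_b=e_bg_b+(e_{b+1}-e_b)p_{b+1}$. By (3.8), $(b+1)|e_{b+1}-e_b|\le16\delta$ for $0\le b<N$. Thus (3.9) holds with $33$ in place of $585$. The decomposition at the end of Step II now gives $\mathcal P\preceq12.84(1-33\delta)^{-2}\mathcal H\preceq13\mathcal H$. ∎

## 6. Conclusions

We have given a PinT preconditioner whose eigenvalue bounds for wave tracking problems are independent of the discretization, the regularization, and the control operator. For boundary control with observation on the whole domain, this attains the parameter independence sought in [17, 21]. In circulant preconditioners for coupled forward-backward systems, simultaneous diagonalization restricts the parameter to $|\alpha|=1$ [7]. Working with the reduced Hessian allows us to use damping, and summing over logarithmically many damping rates gives the uniform bounds.

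The setup is not of linear complexity, and the $O(m^2N\log N)$ storage for the preconditioner makes it unsuitable for controls acting on a large part of the volume. The constants have not been optimized. We have not run numerical experiments or analyzed roundoff in (2.6); see [6] for the stability of Toeplitz inversion methods. Partial observation and control constraints, the latter treated for wave problems in [9], are not covered by our proofs.

## REFERENCES

[1] A. Aleman and O. Constantin, *The Bergman projection on vector-valued $L^2$-spaces with operator-valued weights*, J. Funct. Anal., 262 (2012), pp. 359–378.

[2] L. Banjai and D. Peterseim, *Parallel multistep methods for linear evolution problems*, IMA J. Numer. Anal., 32 (2012), pp. 1217–1240.

[3] A. Beigl, J. Sogn, and W. Zulehner, *Robust preconditioners for multiple saddle point problems and applications to optimal control problems*, arXiv:1912.09995, 2019.

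[4] M. I. Belishev and N. A. Karazeeva, *Toeplitz matrices in the Boundary Control method*, arXiv:2107.03811, 2021.

[5] G. Beylkin and L. Monzón, *Approximation by exponential sums revisited*, Appl. Comput. Harmon. Anal., 28 (2010), pp. 131–149.

[6] J. R. Bunch, *Stability of methods for solving Toeplitz systems of equations*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 349–364.

[7] A. Bouillon, G. Samaey, and K. Meerbergen, *On generalized preconditioners for time-parallel parabolic optimal control*, SIAM J. Sci. Comput., 46 (2024), pp. A2298–A2323.

[8] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973), pp. 345–363.

[9] A. Kröner, K. Kunisch, and B. Vexler, *Semismooth Newton methods for optimal control of the wave equation with control constraints*, SIAM J. Control Optim., 49 (2011), pp. 830–858.

[10] R. J. Lipton, D. J. Rose, and R. E. Tarjan, *Generalized nested dissection*, SIAM J. Numer. Anal., 16 (1979), pp. 346–358.

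[11] I. Gohberg and G. Heinig, *Inversion of finite Toeplitz matrices consisting of elements of a noncommutative algebra*, Rev. Roumaine Math. Pures Appl., 19 (1974), pp. 623–663.

[12] G. H. Hardy, *An inequality for Hausdorff means*, J. London Math. Soc., 18 (1943), pp. 46–50.

[13] S. Hon, J. Dong, and S. Serra-Capizzano, *A preconditioned MINRES method for optimal control of wave equations and its asymptotic spectral distribution theory*, arXiv:2307.12850, 2023.

[14] U. Langer, R. Löscher, O. Steinbach, and H. Yang, *Robust finite element solvers for distributed hyperbolic optimal control problems*, arXiv:2404.03756, 2024.

[15] B. Li, J. Liu, and M. Xiao, *A fast and stable preconditioned iterative method for optimal control problem of wave equations*, SIAM J. Sci. Comput., 37 (2015), pp. A2508–A2534.

[16] J. Liu and S.-L. Wu, *A fast block $\alpha$-circulant preconditioner for all-at-once systems from wave equations*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 1912–1943.

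[17] J. Liu and J. W. Pearson, *Parameter-robust preconditioning for the optimal control of the wave equation*, Numer. Algorithms, 83 (2020), pp. 1171–1203.

[18] I. McInerney, E. C. Kerrigan, and G. A. Constantinides, *Horizon-independent preconditioner design for linear predictive control*, arXiv:2010.08572, 2020.

[19] V. Y. Pan, *Structured Matrices and Polynomials: Unified Superfast Algorithms*, Birkhäuser, Boston, 2001.

[20] S. Venkat, M. Fernando, S. Henneking, and O. Ghattas, *Fast and scalable FFT-based GPU-accelerated algorithms for block-triangular Toeplitz matrices with application to linear inverse problems governed by autonomous dynamical systems*, arXiv:2407.13066, 2024.

[21] S.-L. Wu and J. Liu, *A parallel-in-time block-circulant preconditioner for optimal control of wave equations*, SIAM J. Sci. Comput., 42 (2020), pp. A1510–A1540.

[22] J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev., 34 (1992), pp. 581–613.
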